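# A Logarithmic Limit to Mixed Membership Estimation in Beta-Weighted Partial Correlation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately mixed memberships can be estimated in the two-path partial correlation network model (2PPCN) of Xu (2026). The panel is Gaussian, the concentration matrix is diagonally dominant, and the link weights are Beta variables whose means are products of sociabilities. We assume a fixed number of well-separated groups with many pure units, mixed units bounded away from purity, and comparable degrees and sociabilities of known orders. Suppose that expected weighted degrees are of order one, as Xu's assumptions require, and that the panel length $T$ exceeds a fixed power of $\log N$. Then the minimax mean squared error has order $1/d+1/\log T$, where $d\to\infty$ is the order of the degrees. Thus consistency is possible with $T\ll N$, but no estimator attains the rate $\log N/d+N/T$ in general. When $\log T\gg\log\log N$, we also find the exact asymptotic constant on each side of a transition at $\log T\asymp d^{2/3}$.

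**Keywords:** Partial Correlation Network, Mixed Membership Estimation, Minimax Lower Bound, Efficient Estimation

## 1 Introduction

Latent groups in a large panel can be learned from the conditional dependence among its series. Brownlees et al. (2022) do this when a block model generates the partial correlation network. Xu (2026) allows mixed memberships and adds a second latent path, in which unit-specific sociabilities govern Beta-distributed link weights. For a fixed number of groups, Theorem 4 of that paper bounds the mean squared membership error by
$$O_p\big(D^2(\log N/d+N/T)\big).\tag{1}$$
The factor $D^2$ has order $N$ for comparable units, so (1) does not tend to zero as printed. One would hope to remove this factor and keep the rest.

We show that this is impossible, and that the obstacle is the second path. If a unit has $d$ links and bounded expected total weight, the first Beta parameter must have order $1/d$. The logarithms of the weights are then spread almost uniformly over a range of length $d$. A panel resolves weights down to about $T^{-1/2}$, so each doubling of $T$ reveals on average a bounded number of new links per unit.

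Under the conditions listed in the abstract (Assumptions 1 and 2 below), we prove that these links determine the minimax error, which has order $1/d+1/\log T$. In one example the factor $D^2\asymp N$ in (1) cannot be replaced by any $o(N/\log^2N)$, whichever estimator is used. The results extend to expected weighted degrees of any order $s\gtrsim1$, provided $T\ge(s+\log N)^{20}$.

For somewhat longer panels we also identify the exact constant, except in a critical window, and give an estimator that attains it. Below the window, sociabilities cannot be estimated, yet not knowing them costs nothing. Above the window they can be estimated, and not knowing them can increase the constant.

Our work is related to three lines of research. The first treats an *observed* network. Jin & Ke (2017) prove lower bounds for that problem, and Jin et al. (2024) and Ke & Wang (2022) give spectral estimators that are optimal up to logarithmic factors. Such factors cannot be ignored here, because the whole signal is logarithmic.

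The second is one-step estimation of latent positions, due to Xie & Xu (2023) and extended by Xie (2021) to degrees of order $\log N$. We borrow this idea. Our network is censored and measured with error, its mean does not have low rank, and its degrees may diverge arbitrarily slowly.

The third is the Indian buffet process, where small-shape Beta weights produce logarithmic growth in the number of observed features (Griffiths & Ghahramani 2011). We know of no earlier use of this mechanism to bound estimation error in partial correlation networks.

Section 2 contains the model, algorithm and theory. Section 3 gives an example and Section 4 concludes. All proofs are in the supplementary material.

## 2 Methodology

### 2.1 The Two-Path Model and Its Visible Part

Fix $K\ge2$ and $0<\kappa\le1/(2K+2)$. The scales $p,a\in(0,1/2]$ and the length $T$ may depend on $N$.

**Definition 1.** Unit $i$ has a membership vector $\pi_i$ in the probability simplex of $\mathbb R^K$, a degree parameter $\theta_i$, and a sociability $\varphi_i=\sqrt a\,e^{\gamma_i}$. Independently for $i<j$,
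$$A_{ij}\sim \mathrm{Bernoulli}(p\,\theta_i\theta_j\pi_i'B\pi_j),\qquad W_{ij}\mid A_{ij}=1\sim \mathrm{Beta}(\varphi_i\varphi_j,\,1-\varphi_i\varphi_j),$$
and $W_{ij}=0$ if $A_{ij}=0$. The matrix $W$ is symmetric with zero diagonal, and
$$\Lambda=I+\mathrm{diag}(W\mathbf 1)+W\succeq I.$$
Given $W$, the observations $Y_1,\dots,Y_T$ are independent $\mathcal N(0,\Lambda^{-1})$.

This is Xu's model, conditional on the sociabilities, with two details made explicit. The second Beta parameter is the only one that gives the conditional mean $\varphi_i\varphi_j$ used in the proof of Xu's Theorem 1. The diagonal is chosen to make $\Lambda$ positive definite. Section 2.4 discusses other choices.

**Assumption 1.** The parameter $\vartheta=(B,(\pi_i,\theta_i,\gamma_i)_{i\le N})$ belongs to the set $\mathcal P$ defined as follows.

1. $B$ is symmetric with unit diagonal, and its entries and eigenvalues are at least $\kappa$.
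2. $\theta_i$ and $e^{\gamma_i}$ lie in $[\kappa,1]$.
3. Each group has at least $\kappa N$ pure units. At least $\kappa N$ units are mixed, and every mixed unit has $\max_k\pi_{ik}\le1-\kappa$.

Put
$$d=Np,\quad s=ad,\quad \nu=s+\log N,\quad L=\tfrac12\log T,\quad \ell=\min(L,1/a),\quad h=a\ell,$$
$$m=dh=\min\{d,\tfrac12s\log T\}.$$
Here $d$ is the order of the degrees and $s$ is the order of the expected weighted degrees.

**Assumption 2.** $d\to\infty$, $s\ge\kappa$, and $T\ge\nu^{20}$.

The main case is $s\asymp1$. Indeed, Xu's Assumption 5 keeps a scaling vector $b_1$ between two positive constants. By Xu's Lemma 2, its entries have order $\lambda_1^{-1/2}$, where $\lambda_1\asymp s$ is the leading eigenvalue of $\mathbb EW$.

Call a pair *visible at depth* $L'$ if $\operatorname{logit}W_{ij}\ge-L'$, and give it the mark $U_{ij}=\ell^{-1}\operatorname{logit}W_{ij}$. We use the depths $L$ and $L_\pm=L\pm6\log(\nu L)$, which lie in $[L/3,2L]$ for large $N$. Define
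$$x_i=\theta_ie^{\gamma_i}B^{1/2}\pi_i,\qquad z_{ij}=\gamma_i+\gamma_j .$$
A change of variables in the Beta density shows that a pair is visible with probability
$$P_{ij}=\frac mNQ_{ij},\qquad Q_{ij}=x_i'x_j\,r(z_{ij}),$$
where
$$r(z)=\frac1{\Gamma(1+ae^z)\Gamma(1-ae^z)}\int_{-L'/\ell}^\infty\frac{\exp(he^zu)}{1+e^{\ell u}}\,du.\tag{2}$$
Given visibility, the mark has density proportional to the integrand.

We parametrize unit $i$ by $\xi_i=(x_i,h\gamma_i)\in\mathbb R^{K+1}$. Dots denote derivatives in $z$, and $\mathsf e$ is the last coordinate vector. The gradient of $Q_{ij}$ in $\xi_i$ is
$$q_{ij}=\big(r(z_{ij})x_j,\ x_i'x_j\,\dot r(z_{ij})/h\big).$$
The visible links of unit $i$ and their marks have Fisher information
$$\mathcal I_i=\frac mN\sum_{j\ne i}\left[\frac{q_{ij}q_{ij}'}{Q_{ij}(1-P_{ij})}+Q_{ij}\,\iota(z_{ij})\,\mathsf e\mathsf e'\right],\qquad \iota(z)=e^{2z}\operatorname{Var}_zU.\tag{3}$$

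Let $J_i$ be the Jacobian at $x_i$ of the map $x\mapsto B^{-1/2}x/(\mathbf 1'B^{-1/2}x)$, which sends $x_i$ to $\pi_i$. At depth $L$, define
$$R_0(\vartheta)=\frac1N\sum_{i\text{ mixed}}\operatorname{tr}\big[J_i(\mathcal I_{i,xx})^{-1}J_i'\big],\qquad R_1(\vartheta)=\frac1N\sum_{i\text{ mixed}}\operatorname{tr}\big[J_i(\mathcal I_i^{-1})_{xx}J_i'\big].$$
The subscript $xx$ selects the leading $K\times K$ block. These are the information bounds with known and unknown sociability.

### 2.2 Algorithm

All functions in this subsection are taken at depth $L_-$. Fix $M\ge1$ and let $\psi$ clip its argument to $[-M,M]$. Set
$$\mu(z)=\mathbb E_z\psi(U),\qquad v(z)=\operatorname{Var}_z\psi(U),\qquad \iota_M=(\dot\mu/h)^2/v.$$

Let $\underline r$ and $\bar r$ be the minimum and maximum of $r$ on $[2\log\kappa,0]$. Every true $Q_{ij}$ lies between $Q_-=\kappa^5\underline r$ and $Q_+=\min\{\bar r,N/(2m)\}$. Let $\bar Q_{ij}$ be a smooth truncation of $Q_{ij}$ that is the identity on this interval and takes values in $[Q_-/2,3Q_+/2]$. Put $\omega_{ij}=[\bar Q_{ij}(1-m\bar Q_{ij}/N)]^{-1}$.

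Given a link matrix $\hat V$ and a mark matrix $\hat Z$, define a score $S(\xi)$ and a symmetric matrix $H(\xi)$ by
$$S_i=\sum_{j\ne i}\Big[\omega_{ij}\Big(\hat V_{ij}-\frac mNQ_{ij}\Big)q_{ij}+\frac{\dot\mu(z_{ij})}{h\,v(z_{ij})}\big(\hat Z_{ij}-\hat V_{ij}\mu(z_{ij})\big)\mathsf e\Big],$$
$$u'Hu=\frac mN\sum_{i<j}\Big[\omega_{ij}(q_{ij}'u_i+q_{ji}'u_j)^2+\bar Q_{ij}\,\iota_M(z_{ij})(\mathsf e'u_i+\mathsf e'u_j)^2\Big].$$

**Algorithm 1.**

*Input:* the panel and $K,\kappa,p,a,M$.

1. Let $\hat\Sigma=T^{-1}\sum_tY_tY_t'$. Find $\hat\Lambda$ whose columns have $\ell_1$ norm at most $5\nu$ and which satisfies $\|\hat\Sigma\hat\Lambda-I\|_{\max}\le5\nu\log N/\sqrt T$.
2. Put $\eta=50\nu^3/\sqrt T$, $\tau=(1+e^{L_-})^{-1}$, and $\hat W_{ij}=\hat W_{ji}=\hat\Lambda_{ij}-\eta$ for $i<j$. Link the pairs with $\hat W_{ij}\ge\tau$. Delete all links of units whose degree exceeds $2\bar rm$. Call the result $\hat V$, and give its links the marks $\hat Z_{ij}=\psi(\ell^{-1}\operatorname{logit}\hat W_{ij})$. Set $\hat Z_{ij}=0$ elsewhere.
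3. With $\dot\Phi=\mu$, let $\tilde\gamma$ minimize the convex function $\sum_{i<j}[\hat V_{ij}\Phi(z_{ij})-\hat Z_{ij}z_{ij}]$ over $[\log\kappa,0]^N$.
4. Let $\tilde X\tilde X'$, with $\tilde X\in\mathbb R^{N\times K}$, be the best positive semidefinite approximation of rank at most $K$ to the matrix $\big(N\hat V_{ij}/(m\,r(\tilde z_{ij}))\big)$. Project each row $\tilde x_i$ onto the unit ball.
5. With $\tilde\xi_i=(\tilde x_i,h\tilde\gamma_i)$, set $\hat\xi=\tilde\xi+H(\tilde\xi)^+S(\tilde\xi)$, where $+$ is the pseudoinverse. If $dh^3\le1$, use only the $x$-coordinates of $S$ and $H$.
6. Put $\hat n_i=\hat x_i/|\hat x_i|$. Call $\hat n_i$ *dense* if at least $\kappa N/2$ of the $\hat n_j$ lie within $m^{-1/4}$ of it. Choose $K$ dense directions with the largest absolute determinant. For the $k$th, sum the $\hat x_j$ whose directions lie within $\kappa^4$ of it, and normalize the sum to a unit vector $\hat b_k$.
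7. Divide $(\hat b_1,\dots,\hat b_K)^{-1}\hat x_i$ by the sum of its entries and project it onto the simplex. If an entry exceeds $1-\kappa/2$, round to that vertex.

*Output:* the resulting vectors $\hat\pi_i$. Undefined quantities receive arbitrary admissible values.

Step 1 is a feasibility version of CLIME (Cai et al. 2011). Step 3 resembles estimation in the $\beta$-model (Chatterjee et al. 2011). Steps 6 and 7 use the cone geometry behind Mixed-SCORE (Jin et al. 2024).

### 2.3 Theory

The loss is $\mathrm{MSE}=N^{-1}\sum_i|\hat\pi_i-\pi_i|^2$, minimized over relabelings of the groups. Infima range over all estimators based on the panel.

#### 2.3.1 The Minimax Rate

**Theorem 1.** *Under Assumptions 1 and 2, there is $c>0$ such that*
$$\liminf_{N\to\infty}\ \inf_{\hat\Pi}\ \sup_{\vartheta\in\mathcal P}\ \mathbb P_\vartheta\left(\mathrm{MSE}\ge c\Big(\frac1d+\frac1{s\log T}\Big)\right)>0 .$$
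*For any fixed $M$, Algorithm 1 satisfies $\mathrm{MSE}=O_p\big(1/d+1/(s\log T)\big)$ uniformly over $\mathcal P$.*

The lower bound holds for each fixed $\gamma$, even if $\gamma$ is known, with one prior on $(\pi_i,\theta_i)$. It therefore also holds when sociabilities are drawn uniformly from $[\kappa\sqrt a,\sqrt a]$, as in Xu's formulation.

For example, take $p=1/2$, $a=1/d$ and $T=N^2$. The minimax error has order $1/\log N$, whereas $\log N/d+N/T\asymp\log N/N$. Hence $D^2\asymp N$ in (1) cannot be replaced by any factor $o(N/\log^2N)$.

#### 2.3.2 The Exact Constant

Let $\mathcal P(\vartheta^0,\delta)$ consist of the parameters in $\mathcal P$ obtained from $\vartheta^0$ by moving each mixed unit's $(\pi_i,\theta_i,\gamma_i)$ by at most $\delta$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that*
$$\log T/\log\nu\to\infty\quad\text{or}\quad a\log T\to\infty.\tag{4}$$
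*Suppose either that $dh^3\to0$, in which case put $R=R_0$, or that $dh^3\to\infty$, in which case put $R=R_1$. Fix $\varepsilon>0$.*

1. *For every sequence $\vartheta^0\in\mathcal P$ and every $\delta>0$,*
$$\liminf_{N\to\infty}\ \inf_{\hat\Pi}\ \sup_{\vartheta\in\mathcal P(\vartheta^0,\delta)}\mathbb P_\vartheta\big(\mathrm{MSE}\ge(1-\varepsilon)R(\vartheta)\big)>0.$$
2. *If $M$ is a sufficiently large constant, depending on $\varepsilon,K,\kappa$, then Algorithm 1 satisfies*
$$\sup_{\vartheta\in\mathcal P}\mathbb P_\vartheta\big(\mathrm{MSE}>(1+\varepsilon)R(\vartheta)\big)\to0.$$

When $s\asymp1$, the two cases are $\log T\ll d^{2/3}$ and $\log T\gg d^{2/3}$. The next result explains the transition and shows when the constants differ. Define the average sociability of group $k$ and the spread of these averages by
$$f_k=\frac{\sum_j\theta_j\pi_{jk}e^{2\gamma_j}}{\sum_j\theta_j\pi_{jk}e^{\gamma_j}},\qquad\sigma=\max_{k,l}|f_k-f_l|.$$

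**Theorem 3.** *Let Assumptions 1 and 2 hold.*

1. *In the sense of Theorem 1, the minimax order of $N^{-1}\sum_i(\hat\gamma_i-\gamma_i)^2$ is $\min\{1,1/(dh^3)\}$.*
2. *Suppose $h\to0$, and put $G_i=N^{-1}\sum_jx_jx_j'/(x_i'x_j)$. Then*
$$R_0=\frac{2+o(1)}{s\log T}\cdot\frac1N\sum_{i\text{ mixed}}\operatorname{tr}(J_iG_i^{-1}J_i'),$$
*and, for constants $c,C>0$,*
$$c\sigma^2-o(1)\le R_1/R_0-1\le C\sigma^2+o(1).$$

### 2.4 Discussion

The lower bound in Theorem 1 does not hinge on the two choices made in Definition 1. From the weight law, its proof uses only that the density is at most $Ca/w$ on $(0,1/2]$ and that $(1/2,1]$ has mass at most $Ca$. Both hold for any fixed array of second Beta parameters in $[\kappa,1/\kappa]$.

The bound also holds for $\Lambda=(1+\|W\|)I+W$ when $T\ge N$. In that case (A1) below gains a factor $\sqrt N$. Increasing $L_+$ by $\frac12\log N$ absorbs this factor and leaves the information of order at most $m$.

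We do not determine the constant when $dh^3\asymp1$. We also do not treat growing $K$ or panels shorter than $\nu^{20}$.

## 3 Example

Let $K=2$, $B_{12}=\beta$, $\theta_i=1$, $\gamma_i=0$ and $s=1$. One third of the units are pure in each group, and the rest have membership $(1/2,1/2)$. Suppose $\log\log N\ll\log T\ll d^{2/3}$.

By symmetry, a mixed unit's first membership coordinate is orthogonal to its degree parameter. The information for that coordinate is asymptotic to $4m(1-\beta)^2/(3(1+\beta))$. The local minimax error is therefore
$$R_0\sim\frac{1+\beta}{(1-\beta)^2\log T}.$$
Within this range of $T$, halving the error requires squaring the panel length.

## 4 Conclusion

Sociability scales out of the expected concentration matrix, but it controls how many links a panel can reveal. Under our assumptions, with expected weighted degrees of order one, that number has order $\min(d,\log T)$. Its reciprocal is the best attainable order of the membership error.

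## References

Brownlees, C., Guðmundsson, G. S. & Lugosi, G. (2022), 'Community detection in partial correlation network models', *Journal of Business & Economic Statistics* **40**, 216–226.

Cai, T., Liu, W. & Luo, X. (2011), 'A constrained $\ell_1$ minimization approach to sparse precision matrix estimation', *Journal of the American Statistical Association* **106**, 594–607.

Chatterjee, S., Diaconis, P. & Sly, A. (2011), 'Random graphs with a given degree sequence', *Annals of Applied Probability* **21**, 1400–1435.

Gill, R. D. & Levit, B. Y. (1995), 'Applications of the van Trees inequality: a Bayesian Cramér–Rao bound', *Bernoulli* **1**, 59–79.

Griffiths, T. L. & Ghahramani, Z. (2011), 'The Indian buffet process: an introduction and review', *Journal of Machine Learning Research* **12**, 1185–1224.

Jin, J. & Ke, Z. T. (2017), 'A sharp lower bound for mixed-membership estimation', arXiv:1709.05603.

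Jin, J., Ke, Z. T. & Luo, S. (2024), 'Mixed membership estimation for social networks', *Journal of Econometrics* **239**, 105369.

Ke, Z. T. & Wang, J. (2022), 'Optimal network membership estimation under severe degree heterogeneity', arXiv:2204.12087.

Le, C. M., Levina, E. & Vershynin, R. (2017), 'Concentration and regularization of random graphs', *Random Structures & Algorithms* **51**, 538–561.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. & Recht, B. (2016), 'Low-rank solutions of linear matrix equations via Procrustes flow', *Proceedings of ICML*.

Xie, F. (2021), 'Entrywise limit theorems of eigenvectors for signal-plus-noise matrix models with weak signals', arXiv:2106.09840.

Xie, F. & Xu, Y. (2023), 'Efficient estimation for random dot product graphs via a one-step procedure', *Journal of the American Statistical Association* **118**, 651–664.

Xu, S. (2026), 'Mixed membership estimation in two-path partial correlation network model', working paper, University of Mannheim.

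# Supplementary Material

## 1 Notation

Constants $c,C$ depend on $K$ and $\kappa$, and on $M$ where it appears. Upper bounds are proved along an arbitrary sequence in $\mathcal P$, so they are uniform. Assumption 2 gives $m\to\infty$ and $s\le m\le\nu L$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|u\|_{(q)}=(N^{-1}\sum_i|u_i|^q)^{1/q}$. A function is *smooth* if its derivatives of each order, including zero, are bounded uniformly in $N$.

A random array $(u_i)$ is *negligible* if $\|u\|_{(2)}=o_p(m^{-1/2})$. It is *regular* if $|u_i|\le u_i^*+u_i^{**}$, where $\|u^*\|_{(4)}=O_p(m^{-1/2})$ and $u^{**}$ is negligible. The Cauchy–Schwarz inequality gives the following product rule.

**(P)** If $u$ is regular, and $\delta$ is bounded with $\|\delta\|_{(2)}=o_p(1)$, then $(\delta_iu_i)$ is negligible.

## Appendix A. Proofs

**Lemma A.1.** *Uniformly over depths in $[L/3,2L]$ and $z\in[2\log\kappa,0]$:*

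1. *The functions $r,\mu,v,\iota,\dot r/h,\dot\mu/h$ are smooth, and $r,v,\iota,\dot\mu/h\asymp1$.*
2. *$\iota_M\to\iota$ as $M\to\infty$, uniformly in $N$.*
3. *The eigenvalues of $\mathcal I_i$ have order $m$, and $R_0,R_1\asymp1/m$.*
4. *Under (4), changing the depth from $L$ to $L_\pm$ changes $\mathcal I_i$ by $o(m)$.*

*Proof.* For $u\ge0$, the integrand in (2) is at most $e^{-u/2}$, since $he^z\le\ell/2$ and $\ell\ge1$. For $u<0$ there are two cases. If $h<1$, the range of integration has $u\ge-2$. If $h=1$, the integrand is at most $e^{-\kappa^2|u|}$. So the integrand is at most $Ce^{-c|u|}$ throughout. It is at least $c$ on $[-1/3,0]$.

For $k\ge1$, its $k$th derivative in $z$ is at most $C_kh(1+|u|)^k$ times the integrand in absolute value. The prefactor in (2) has order one, with derivatives $O(a)=O(h)$. Also $\dot\mu=he^z\operatorname{Cov}_z(U,\psi(U))$, and this covariance is at least $v\ge c$. These facts give parts 1 and 2.

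For $u=(u_x,u_\gamma)$ we have $(q_{ij}'u)^2+u_\gamma^2\asymp(x_j'u_x)^2+u_\gamma^2$. The pure units give $\sum_{j\ne i}x_jx_j'\succeq cNI$. The matrix $J_i$ has kernel $\mathbb Rx_i$, and its other singular values have order one. Part 3 follows.

Under (4), either $L_\pm/L\to1$ or $L/\ell\to\infty$. In both cases the integral of $(1+u^2)e^{-c|u|}$ between $-L/\ell$ and $-L_\pm/\ell$ tends to zero. Thus $r$, $\dot r/h$ and $\iota$ change by $o(1)$, which proves part 4. □

### A.1 Lower Bounds

We use the multivariate van Trees inequality (Gill & Levit 1995). Suppose $\xi$ has a smooth compactly supported prior with finite information $\mathcal I_0$, and a regular experiment has information $\mathcal I(\xi)$. If $g$ has Jacobian $J$, every estimator, randomized or not, satisfies
$$\mathbb E|\hat g-g(\xi)|^2\ge\operatorname{tr}\big[(\mathbb EJ)(\mathbb E\mathcal I+\mathcal I_0)^{-1}(\mathbb EJ)'\big].$$

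**Proof of the lower bounds in Theorems 1 and 2.**

*The prior.* Start from $\vartheta^0$, which is arbitrary for Theorem 1. Move each mixed unit a small fixed fraction of the way toward an interior point of its allowed set. Call the result $\vartheta^1$. Keep $B$ and the pure units fixed. For the mixed units, draw independently
$$\xi_i=\xi_i^1+\rho\,e^{\gamma_i^1}m^{-1/2}\zeta_i .$$
Here $\rho\ge1$ is a constant. The coordinates of $\zeta_i$ are independent, with a fixed smooth density supported in $[-1,1]$ and of finite information.

For Theorem 1, and when $R=R_0$, perturb only $x_i$. The induced prior on $\theta_i\pi_i$ then does not depend on $\gamma$. When $R=R_1$, the coordinate $\gamma_i$ moves by at most $\rho/\sqrt{dh^3}\to0$. In every case, for large $N$, the prior is supported in the required parameter set. On its support, $\mathcal I_i/m$, $J_i$ and $mR$ vary by $o(1)$.

*Reduction to a bounded loss.* Given $\hat\Pi$, relabel it to minimize its error on the pure units. Project each mixed row onto a ball of radius $C\rho/\sqrt m$ about $\pi_i^1$ that contains all possible $\pi_i$. Call the results $\check\pi_i$, and set
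$$\mathcal L=N^{-1}\sum_{i\text{ mixed}}|\check\pi_i-\pi_i|^2\le C\rho^2/m.$$

We claim that $\mathcal L\le\mathrm{MSE}$ for large $N$. If our relabeling attains the MSE, this holds because projection reduces error. Otherwise, note that two labelings of the pure units are at normalized distance at least $2\sqrt\kappa$. The triangle inequality then gives $\mathrm{MSE}\ge\kappa\ge\mathcal L$.

*Removing invisible links.* Fix a mixed unit $i$. Delete its links that are invisible at depth $L_+$, and let $\Lambda^{(i)}$ be the resulting concentration matrix. Put $\Delta=\Lambda-\Lambda^{(i)}$.

Given $W$, the symmetrized Kullback–Leibler divergence between the two panel laws is
$$\tfrac T2\operatorname{tr}\big(\Delta\Lambda^{-1}\Delta(\Lambda^{(i)})^{-1}\big)\le\tfrac T2\|\Delta\|_F^2 .$$
The norm $\|\Delta\|_F$ is at most twice the deleted weight. The weight density is at most $Ca/w$ on $(0,1/2]$. By Pinsker's inequality, the expected total variation distance is at most
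$$C\sqrt T\,Np\int_0^{e^{-L_+}}w\cdot\frac aw\,dw=Cs(\nu L)^{-6}\to0.\tag{A1}$$
Since $|\check\pi_i-\pi_i|^2\le C\rho^2/m$, using the modified panel changes its expectation by $o(1/m)$.

*The information bound.* Condition on $(\xi_j)_{j\ne i}$. The modified panel can be simulated from the visible links of $i$, their marks, and independent randomness whose law does not involve $\xi_i$. Apply van Trees to these visible data. Their information is (3) at depth $L_+$, or its $xx$ block if only $x_i$ is perturbed. The prior information is at most $Cm\rho^{-2}I$.

Summing over $i$ and using Lemma A.1 gives $\mathbb E\mathcal L\ge c/m$. Under (4) it gives
$$\mathbb E\mathcal L\ge(1-C\rho^{-2}-o(1))R(\vartheta^1).$$
Choose $\rho$ with $C\rho^{-2}\le\varepsilon/4$. Because $m\mathcal L$ is bounded, these inequalities imply, respectively, that $\mathcal L\ge c/(2m)$ and that $\mathcal L\ge(1-\varepsilon/2)R(\vartheta^1)$ with probability bounded away from zero. A supremum over parameters is at least the prior average. Since $1/m\asymp1/d+1/(s\log T)$, both lower bounds follow. □

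### A.2 The Estimated Network

From here through Section A.3 the depth is $L_-$. Let $V_{ij}=1\{W_{ij}\ge\tau\}$ and $Z_{ij}=V_{ij}\psi(U_{ij})$. Define
$$E^1=\hat V-\mathbb EV,\qquad E^2=\hat Z-\mathbb EZ.$$
For $E\in\{E^1,E^2\}$, let $E^\circ$ be the same matrix with $V,Z$ in place of $\hat V,\hat Z$.

**Lemma A.2.** *Let $F(t,t')$ be smooth on a fixed box, and let $E\in\{E^1,E^2\}$.*

1. *$\sup_{t_1,\dots,t_N}\|(E_{ij}F(t_i,t_j))_{ij}\|=O_p(\sqrt m)$.*
2. *For deterministic $t_i$, the array $m^{-1}\sum_jE_{ij}F(t_i,t_j)$ is regular. Replacing $E$ by $E^\circ$ changes it negligibly.*
3. *Replacing $t$ by any random $\tilde t$ in the box with $\|\tilde t-t\|_{(2)}=o_p(1)$ also changes it negligibly.*

*Proof.* *Entrywise accuracy.* Each row sum of $W$ is a sum of independent $[0,1]$ variables with total mean at most $s$. It exceeds $2\nu$ with probability at most $e^{(e-1)s-2\nu}\le N^{-2}$. So, with probability tending to one, all columns of $\Lambda$ have $\ell_1$ norm at most $5\nu$.

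Since $\Sigma=\Lambda^{-1}\preceq I$, Bernstein's inequality gives $\|\hat\Sigma-\Sigma\|_{\max}\le\log N/\sqrt T$ with probability tending to one. On these events $\Lambda$ is feasible in Step 1, and
$$\|\hat\Lambda-\Lambda\|_{\max}=\|\Lambda(\Sigma\hat\Lambda-I)\|_{\max}\le2(5\nu)^2\log N/\sqrt T\le\eta.$$
Thus $W-2\eta\le\hat W\le W$ off the diagonal. Expectations involving $\hat W$ below are restricted to this event. Assumption 2 gives $\eta/\tau+\sqrt\eta\le Cm^{-3}$.

*Level sets.* For $y\in[\tau,1]$, put $V^y_{ij}=1\{W_{ij}\ge y\}$ and $\hat V^y_{ij}=\hat V_{ij}1\{\hat W_{ij}\ge y\}\le V^y_{ij}$. Their rows agree outside the set $\mathcal B_y$ consisting of:

- units whose degree in $V$ exceeds $2\bar rm$, together with their neighbours in $V$;
- units having a weight in $[y,y+2\eta]$.

The weight density is at most $Ca(w^{-1}+(1-w)^{-1/2})$. Together with Chernoff's bound, this yields
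$$\mathbb E|\mathcal B_y|\le CN\big(me^{-cm}+s(\eta/\tau+\sqrt\eta)\big)\le CNm^{-2}.\tag{A2}$$

We use Theorem 2.1 of Le et al. (2017). Consider a graph with independent edges, adjacency matrix $A$, and $d_0=N\max_{ij}\mathbb EA_{ij}$. With probability at least $1-1/N$, every $A^*$ obtained by reducing edges incident to at most $10N/d_0$ vertices satisfies $\|A^*-\mathbb EA\|\le C(\sqrt{d_0}+\sqrt{d^*})$. Here $d^*$ is the maximal degree of $A^*$.

By (A2) and Markov's inequality, this gives $\|\hat V^y-\mathbb EV^y\|\le C\sqrt m$ except with probability $C/m$. The norm is always at most $Cm$, so its expectation is at most $C\sqrt m$. Also, by (A2) and Chernoff's bound, the row sums of $V^y-\hat V^y$ have expected $\|\cdot\|_{(2)}$ norm at most $C$.

Both $1\{w\ge\tau\}$ and $1\{w\ge\tau\}\psi(\ell^{-1}\operatorname{logit}w)$ are integrals of $1\{w\ge y\}$ against signed measures on $[\tau,1]$ of total variation at most $3M$. Integrating the two bounds gives
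$$\|E\|=O_p(\sqrt m),\qquad\|D\|_{(2)}=O_p(1),\qquad\text{where }D_i=\sum_j|E_{ij}-E^\circ_{ij}|.\tag{A3}$$
For deterministic $|F_{ij}|\le1$, independence gives
$$\mathbb E\Big|\sum_jE^\circ_{ij}F_{ij}\Big|^4\le Cm^2.\tag{A4}$$
Part 2 follows.

*Random arguments.* Extend $F$ to a periodic function with sufficiently many bounded derivatives. Its Fourier series is $F(t,t')=\sum_{k,l}c_{kl}\chi_k(t)\chi_l(t')$, with $\sum|c_{kl}|(1+|k|+|l|)\le C$. Part 1 follows from (A3), since $|\chi_k|=1$.

For part 3, write $\chi_l$ and $\tilde\chi_l$ for the vectors of values at $t$ and $\tilde t$. The $(k,l)$ term of the $i$th sum changes by
$$\tilde\chi_{k,i}\,\big(E(\tilde\chi_l-\chi_l)\big)_i+(\tilde\chi_{k,i}-\chi_{k,i})(E\chi_l)_i .$$
The $\|\cdot\|_{(2)}$ norm of this array is at most
$$C|l|\,\|E\|\,\|\tilde t-t\|_{(2)}+C|k|\,\|\tilde t-t\|_{(4)}\|E^\circ\chi_l\|_{(4)}+2\|D\|_{(2)}.$$
Sum with weights $|c_{kl}|$. By (A4), $\sum|c_{kl}||k|\,\|E^\circ\chi_l\|_{(4)}$ has expectation $O(\sqrt m)$. With (A3), the total is $o_p(\sqrt m)$. □

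### A.3 Upper Bounds

**Lemma A.3.** *Put $e=\tilde\gamma-\gamma$. The array $he$ is regular. After an orthogonal transformation of $\tilde X$, the matrix $X'\tilde X$ is symmetric and $\|\tilde x-x\|_{(2)}=O_p(m^{-1/2})$.*

*Proof.* Let $g_i=\sum_j(\hat Z_{ij}-\hat V_{ij}\mu(z_{ij}))$. By Lemma A.2, both $g/m$ and $E^1\mathbf 1/m$ are regular. Optimality in coordinate $i$ and the mean value theorem give
$$e_i\sum_j\hat V_{ij}k_{ij}(e_i+e_j)\le e_ig_i,\qquad k_{ij}=k_{ji}\asymp h.\tag{A5}$$
Since $e$ is bounded and $P_{ij}\ge cm/N$,
$$N^{-1}\sum_{i<j}\hat V_{ij}(e_i+e_j)^2\ge cm\|e\|_{(2)}^2-C\|E^1\|\,\|e\|_{(2)}.$$
Summing (A5) over $i$ therefore gives $h\|e\|_{(2)}=O_p(m^{-1/2})$.

Next use (A5) for one $i$, together with $(\hat V\mathbf 1)_i\ge cm-|(E^1\mathbf 1)_i|$. This gives
$$h|e_i|\le\frac Cm\Big(|g_i|+|(E^1\mathbf 1)_i|+h\Big|\sum_jE^1_{ij}|e_j|\Big|\Big)+Ch\|e\|_{(2)}.$$
The third term in parentheses has $\|\cdot\|_{(2)}$ norm $O_p(1)$. Hence $he$ is regular.

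By Lemma A.2(1) and $\dot r=O(h)$, the matrix in Step 4 differs from $XX'$ in operator norm by at most
$$O_p(N/\sqrt m)+CNh\|e\|_{(2)}+1=O_p(N/\sqrt m).$$
Its rank-$K$ approximation is thus within $O_p(N/\sqrt m)$ of $XX'$ in Frobenius norm. Lemma 5.4 of Tu et al. (2016) states that
$$\min_{O\text{ orthogonal}}\|\tilde XO-X\|_F^2\le\frac{\|\tilde X\tilde X'-XX'\|_F^2}{2(\sqrt2-1)\lambda_{\min}(X'X)}.$$
Here $\lambda_{\min}(X'X)\ge cN$. Projecting the rows cannot increase the error, because $|x_i|\le1$. Finally, the optimal alignment after projection makes $X'\tilde X$ symmetric. □

The output of the algorithm is invariant under this alignment, so we adopt it.

Let $S^\circ$ be the score at the true $\xi$, computed from $V$ and $Z$. Direct calculation gives $\mathbb ES^\circ=0$ and $\operatorname{Cov}S^\circ=H$, where $H=H(\xi)$. The diagonal block $H_{ii}$ is (3) at depth $L_-$ with $\iota_M$ in place of $\iota$. Put $w_i=H_{ii}^{-1}S_i^\circ$. When $dh^3\le1$, restrict $S^\circ$ and $H$ to the $x$-coordinates first.

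The array $w$ is regular by (A4). Since $\|H\|\le Cm$, we also have $\operatorname{Cov}w\preceq(C/m)I$. Write $w^x_i$ for the $x$-part of $w_i$.

**Lemma A.4.** *We have $\|\hat x-x\|_{(2)}=O_p(m^{-1/2})$. If $dh^3\to0$ or $dh^3\to\infty$, then $\hat x-x-w^x$ is negligible.*

*Proof.* Tildes denote evaluation at $\tilde\xi$. Put $\Delta=\tilde\xi-\xi$.

*The matrix $\tilde H$.* It vanishes on $\mathcal K=\{(\Omega\tilde x_i,0)_i:\Omega'=-\Omega\}$. Suppose $u\perp\mathcal K$, and let $\mathsf U$ have the $x$-parts of $u$ as its rows. Then $\tilde X'\mathsf U$ is symmetric, so
$$\|\mathsf U\tilde X'+\tilde X\mathsf U'\|_F^2=2\|\mathsf U\tilde X'\|_F^2+2\|\tilde X'\mathsf U\|_F^2\ge cN\|\mathsf U\|_F^2$$
with probability tending to one. The diagonal entries contribute at most $4\|\mathsf U\|_F^2$. Also $\sum_{i<j}(\mathsf e'u_i+\mathsf e'u_j)^2\ge(N-2)\sum_i(\mathsf e'u_i)^2$.

As in Lemma A.1(3), it follows that $u'\tilde Hu\ge cm|u|^2$. Thus $\ker\tilde H=\mathcal K$ and $\|\tilde H^+\|\le C/m$. The alignment gives $\Delta\perp\mathcal K$.

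*The rate.* In $S(\tilde\xi)$, substitute $\hat V=\mathbb EV+E^1$ and $\hat Z=\mathbb EZ+E^2$. The terms linear in $E^1,E^2$ have $\|\cdot\|_{(2)}$ norm $O_p(\sqrt m)$ by Lemma A.2(1). The remaining part is
$$\frac mN\sum_{j\ne i}\Big[\tilde\omega_{ij}(Q_{ij}-\tilde Q_{ij})\tilde q_{ij}+\frac{\dot\mu(\tilde z_{ij})}{h\,v(\tilde z_{ij})}Q_{ij}\big(\mu(z_{ij})-\mu(\tilde z_{ij})\big)\mathsf e\Big].\tag{A6}$$
Each summand is $O(|\Delta_i|+|\Delta_j|)$, so (A6) also has norm $O_p(\sqrt m)$. This proves the first claim.

*The case $dh^3\to\infty$.* Put $\delta_i=|\tilde x_i-x_i|+|e_i|$. This array is bounded, and $\|\delta\|_{(2)}=o_p(1)$ because $mh^2\to\infty$. Write $u\simeq u^*$ when $(u-u^*)/m$ is negligible. By Lemma A.2(2)–(3), the terms linear in $E^1,E^2$ are $\simeq S^\circ$.

The function $Q_{ij}$ is linear in each of $x_i$ and $x_j$. All derivatives of $Q_{ij}$ and $\mu$ that involve $\gamma$ are $O(h)$. By Taylor expansion at $\tilde\xi$, (A6) equals $-(\tilde H\Delta)_i$ up to an error of at most
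$$Cm\Big[|\Delta_i|\,\|\Delta\|_{(2)}+h\big(|e_i|+\|e\|_{(2)}\big)\big(\delta_i+\|\delta\|_{(2)}\big)\Big].$$
The bracket is negligible by (P) and Lemma A.3. Hence $S(\tilde\xi)\simeq S^\circ-\tilde H\Delta$.

The off-diagonal blocks of $H$ form a matrix $H^{\rm off}$ with entries $O(m/N)$. Therefore
$$\mathbb E\|H^{\rm off}w\|_{(2)}^2\le C\|H^{\rm off}\|_F^2/(Nm)\le Cm/N,$$
so $Hw\simeq S^\circ$. Moreover,
$$|((\tilde H-H)w)_i|\le C\frac mN\sum_j(\delta_i+\delta_j)(|w_i|+|w_j|),$$
so $\tilde Hw\simeq Hw$ by (P). We conclude that $S(\tilde\xi)\simeq\tilde H(w-\Delta)$.

Apply $\tilde H^+$ and use $\Delta\perp\mathcal K$. This shows that $\hat\xi-\xi$ equals $w-\operatorname{Proj}_{\mathcal K}w$ up to a negligible array. The projection is also negligible, because
$$\|\operatorname{Proj}_{\mathcal K}w\|_{(2)}\le C\Big\|N^{-1}\sum_iw_i^x\tilde x_i'\Big\|=O_p\big((Nm)^{-1/2}+m^{-1}\big).$$

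*The case $dh^3\to0$.* Only the $x$-coordinates are updated, and $h=o(m^{-1/2})$. The degrees of $\hat V$ are $O(m)$. So replacing $\tilde\gamma$ by $\gamma$ changes each $S_i$ by $O(hm)=o(\sqrt m)$, and changes $\tilde H$ by $O(hm)$ in operator norm. Neither change affects the relation $S(\tilde\xi)\simeq\tilde H(w-\Delta)$ on the $x$-coordinates. That relation follows from the preceding argument with $e=0$, and the rest of the proof is the same. □

**Proof of the upper bounds in Theorems 1 and 2.**

*The vertices.* The columns $b_k$ of $B^{1/2}$ are unit vectors. Write
$$n_i=x_i/|x_i|=B^{1/2}\lambda_i,\qquad\lambda_i=\pi_i/\sqrt{\pi_i'B\pi_i}.$$
For a mixed unit, $\pi_i'B\pi_i\ge|\pi_i|^2+\kappa(1-|\pi_i|^2)$ and $|\pi_i|^2\le1-\kappa$. Thus $|\lambda_i|\le(1+\kappa^2)^{-1/2}$. This has two consequences.

- Every true direction other than $b_k$ is at distance at least $\kappa^{5/2}/4\ge2\kappa^4$ from $b_k$.
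- By Hadamard's inequality, any $K$ true directions other than a permutation of $b_1,\dots,b_K$ have absolute determinant at most $(1+\kappa^2)^{-1/2}\det B^{1/2}$.

By Lemma A.4, all but $o_p(N)$ units satisfy $|\hat n_i-n_i|\le m^{-1/4}/2$. So, with probability tending to one, each $b_k$ has a dense direction within $m^{-1/4}$, and each dense direction is within $2m^{-1/4}$ of a true one. The selected directions are then within $2m^{-1/4}$ of $b_1,\dots,b_K$, after relabeling.

The $k$th summation set in Step 6 differs from the set of pure units of group $k$ only in units with $|\hat x_j-x_j|\ge c$. For these units, $|\hat x_j|\le C|\hat x_j-x_j|^2$. Consequently
$$|\hat b_k-b_k|\le C\Big|N^{-1}\sum_{j\text{ pure in }k}(\hat x_j-x_j)\Big|+O_p(1/m).$$
This is always $O_p(m^{-1/2})$. It is $o_p(m^{-1/2})$ in the two cases of Theorem 2, by Lemma A.4 and $\operatorname{Cov}w\preceq(C/m)I$.

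*The memberships.* Fix a small constant $c_1$. Units with $|\hat x_i-x_i|>c_1$ form a fraction $O_p(1/m)$ of all units. The fraction is $o_p(1/m)$ when $\hat x-x$ is regular. Each such unit has loss at most 2.

Among the other units, with probability tending to one, the pure units are rounded correctly and the mixed units are not rounded. For those mixed units,
$$|\hat\pi_i-\pi_i|\le|J_i(\hat x_i-x_i)|+C|\hat x_i-x_i|^2+C\max_k|\hat b_k-b_k|.$$
This proves $\mathrm{MSE}=O_p(1/m)$ and completes Theorem 1.

In the cases of Theorem 2, Lemma A.4 and (P) give
$$\mathrm{MSE}\le N^{-1}\sum_{i\text{ mixed}}|J_iw_i^x|^2+o_p(1/m).\tag{A7}$$
Each summand has variance $O(m^{-2})$. The scores of two different units share only one pair of the network. Conditioning on that pair shows that their summands have covariance $O(m^{-3}/N)$. The average in (A7) therefore equals its mean up to $o_p(1/m)$.

That mean is $R$ computed at depth $L_-$ with $\iota_M$ in place of $\iota$. By Lemma A.1(2)–(4), it is at most $(1+\varepsilon/2)R$ for large $M$ and $N$. □

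### A.4 The Transition

**Proof of Theorem 3.**

*Part 1.* The upper bound follows from Lemma A.3 and the boundedness of $\tilde\gamma$.

For the lower bound, repeat Section A.1 with each $x_i$ fixed. Perturb $h\gamma_i$ within radius $\varrho=c\min(h,m^{-1/2})$, which is admissible for small $c$. Project the estimate of $h\gamma_i$ onto this interval. Its loss is then at most $4\varrho^2$, so (A1) changes its risk by $o(\varrho^2)$.

Van Trees bounds the risk below by $c/(m+\varrho^{-2})\asymp\varrho^2$. Dividing by $h^2$ gives the order $\min\{1,1/(dh^3)\}$. The bound on the loss converts this into a statement in probability, as before.

*Part 2.* If $h\to0$, then $\ell=L\to\infty$, and the marks converge, with their moments, to the uniform law on $[-1,0]$. Uniformly,
$$r\to1,\qquad\dot r/h\to-e^z/2,\qquad\iota\to e^{2z}/12,\qquad P_{ij}\to0.$$
Put $\bar x=N^{-1}\sum_jx_j$ and $\bar x_\gamma=N^{-1}\sum_je^{\gamma_j}x_j$. The $xx$ block of $\mathcal I_i/m$ is $G_i+o(1)$, which gives the formula for $R_0$. The off-diagonal block is $-\frac12e^{\gamma_i}\bar x_\gamma+o(1)$.

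The Schur complement of the $xx$ block of $\mathcal I_i/m$ has order one. By block inversion, $m(R_1-R_0)$ is, up to an additive $o(1)$, comparable to
$$N^{-1}\sum_{i\text{ mixed}}|J_iG_i^{-1}\bar x_\gamma|^2.$$
Since $G_ix_i=\bar x$, the matrix $J_iG_i^{-1}$ has kernel $\mathbb R\bar x$, and its other singular values have order one. Each summand is therefore comparable to $\operatorname{dist}(\bar x_\gamma,\mathbb R\bar x)^2$.

The coordinates of $B^{-1/2}\bar x$ have order one. Multiplying them by $f_1,\dots,f_K$ gives the coordinates of $B^{-1/2}\bar x_\gamma$. The distance is thus comparable to $\sigma$. Since $R_0\asymp1/m$, the claim follows. □
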